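# Time-Average Optimization with a Finite Decision Set and Its Sharp Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual subgradient algorithm for time-average optimization, run with stepsize $1/V$, is known to have optimality gap $O(1/V)$. Its known convergence time is $O(1/\epsilon^2)$ in general and $O(1/\epsilon^{1.5})$ when the dual function is locally smooth around a unique Lagrange multiplier. This paper asks whether the algorithm is faster when the decision set is finite. For strongly convex objectives, the gap is shown to be $O(1/V^2)$, and the two convergence times fall to $O(1/\epsilon^{1.5})$ and $O(1/\epsilon)$. With linear constraints and a smooth objective, the $O(1/\epsilon)$ time needs no assumption on the multipliers. Both exponents are sharp. Finiteness is essential: on a fixed locally-smooth problem with a countable decision set, the algorithm needs nearly $1/\epsilon^{1.5}$ slots, however the stepsize and the start of the average are chosen.

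## I. INTRODUCTION

A network controller usually selects from a finite menu of rates or schedules, while its performance is judged by long-run averages. Supittayapornpong, Huang, and Neely [1] model this as *time-average optimization*. Decisions $x(t)$ are taken from a compact set $\mathcal X\subset\mathbb R^I$, and their average $\bar x$ should solve

$$
\text{Minimize } f(\bar x)\quad\text{subject to}\quad g_j(\bar x)\le 0,\quad j\in\{1,\dots,J\}, \tag{1}
$$

where $f$ and $g_j$ are convex. They analyze the drift-plus-penalty algorithm [2], which is a dual subgradient method with stepsize $1/V$. As in [2], [3], its optimality gap is $O(1/V)$ and its convergence time is $O(1/\epsilon^2)$. Building on [4], they show that discarding a transient phase gives $O(1/\epsilon)$ for locally-polyhedral dual functions and $O(1/\epsilon^{1.5})$ for locally-smooth ones, provided the Lagrange multiplier is unique.

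All numerical examples in [1] have finite decision sets, but the analysis uses only compactness. This paper asks what finiteness is worth. The $O(1/V)$ gap comes from the squared length of the subgradient step. That length does not vanish in steady state, since the decisions keep jumping between distant points. We show that, for a finite decision set, these jumps cost nothing to first order.

Faster dual methods are known for convex decision sets. Yu and Neely obtain $O(1/\epsilon)$ for strongly convex programs, and a logarithmic time under quadratic dual growth [6]. They also obtain $O(1/\epsilon)$ for general convex programs by adding a proximal step [7]. The first two results use a differentiable dual function, which problem (1) lacks, and all three produce decisions in the convex hull. For the constant-step subgradient method on a nonsmooth function with quadratic growth, the general bound on the steady-state radius is $O(1/\sqrt V)$ [1], [5]. Second-order gains are known for the Frank–Wolfe method on polytopes [8], [9], under strict complementarity and without functional constraints. One can also solve the convex relaxation of (1) offline and then schedule its solution. The subject here is the online algorithm of [1], left unchanged.

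Finiteness has been exploited for piecewise linear dynamics in the perceptron cycling theorem [10] and in the sensitivity bounds of [11], which fail with infinitely many pieces [12]. Our Lyapunov function uses a convex body of the kind introduced by Dupuis and Ishii for the Skorokhod problem [13].

This paper makes three contributions.

1. For a finite decision set and a strongly convex objective, the gap is $O(1/V^2)$, and plain averages converge in $O(1/\epsilon^{1.5})$ slots. For piecewise linear problems, the gap is zero once $V$ exceeds a constant (Theorem 1).
2. Averages started after the transient phase converge in $O(1/\epsilon)$ slots under the locally-smooth assumption. The same holds for every linearly constrained problem with a smooth strongly convex objective, whether or not its multiplier is unique (Theorem 2).
3. These exponents cannot be lowered (Section V-A and Theorem 3). For infinite decision sets, the exponent $1.5$ of [1] cannot be lowered, even in a fixed dimension (Theorem 4).

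Section II describes the model. Section III proves the general bound, and Section IV treats the steady state. Section V gives the lower bounds, and Section VI concludes.

## II. TIME-AVERAGE OPTIMIZATION

### A. The algorithm

Let $\overline{\mathcal X}$ be the convex hull of $\mathcal X$, and let $\mathcal Y\supseteq\overline{\mathcal X}$ be compact and convex. The functions $f$ and $g_j$ are convex and $M$-Lipschitz on $\mathcal Y$. Problem (1) is assumed feasible, and $f^{\rm opt}$ is its optimal value over $\overline{\mathcal X}$.

Write $h(x,y)=(g(y),x-y)$, and choose $H>0$ with $\|h\|\le H$ on $\overline{\mathcal X}\times\mathcal Y$. For $\lambda=(w,z)\in\Pi=\mathbb R_+^J\times\mathbb R^I$, the dual function is

$$
d(\lambda)=\min_{x\in\overline{\mathcal X},\,y\in\mathcal Y}\big[f(y)+\lambda^\top h(x,y)\big]\le f^{\rm opt}.
$$

We assume that the set of Lagrange multipliers $\Lambda^*=\{\lambda\in\Pi:d(\lambda)=f^{\rm opt}\}$ is nonempty. The Slater condition of [1] suffices for this.

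> **Algorithm 1** ([1]). Fix $V\ge1$ and set $\lambda(0)=0$. In each slot $t$:
>
> - choose $x(t)\in\mathcal X$ minimizing $z(t)^\top x$;
> - choose $y(t)\in\mathcal Y$ minimizing $f(y)+w(t)^\top g(y)-z(t)^\top y$;
> - set $w(t+1)=[w(t)+g(y(t))/V]_+$ and $z(t+1)=z(t)+[x(t)-y(t)]/V$.

Ties are broken arbitrarily unless a rule is stated. With $h(t)=h(x(t),y(t))$, the update is

$$
\lambda(t+1)=\lambda(t)+\frac{h(t)+r(t)}V,\qquad \|\lambda(t+1)-\lambda(t)\|\le \frac HV. \tag{2}
$$

Here $r(t)\ge0$, and $r_j(t)>0$ only if $j\le J$ and $w_j(t+1)=0$.

### B. Convergence time

Let $\bar x(T_0,T)=\frac1T\sum_{t=T_0}^{T_0+T-1}x(t)$. A point $x$ is *$\epsilon$-optimal* if $f(x)\le f^{\rm opt}+\epsilon$ and $g_j(x)\le\epsilon$ for all $j$. The *convergence time* $N_V(\epsilon)$ is the least positive integer $N$ such that, for some $T_0\le N$, the average $\bar x(T_0,T)$ is $\epsilon$-optimal for every $T\ge N$. It is infinite if there is no such $N$.

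The symbols $K$ and $c$ denote positive constants that depend only on the problem. Their values may change from line to line.

For $\lambda^*\in\Lambda^*$, define the loss in slot $t$ by

$$
G(t)=f(y(t))+\lambda^{*\top}[h(t)+r(t)]-f^{\rm opt}\ge0 .
$$

**Lemma 1.** *Let $\bar x=\bar x(T_0,T)$ and $D=\|\lambda(T_0+T)-\lambda(T_0)\|$. Then*

$$
f(\bar x)-f^{\rm opt}\le\frac1T\sum_{t=T_0}^{T_0+T-1}G(t)+(M+\|\lambda^*\|)\frac{VD}T,\qquad g_j(\bar x)\le(M+1)\frac{VD}T .
$$

*Proof:* By (2), the average of $h(t)+r(t)$ has norm $VD/T$. Hence $\|\bar x-\bar y\|$ and the average of $g_j(y(t))$ are at most $VD/T$. Also, the average of $f(y(t))-f^{\rm opt}$ exceeds that of $G(t)$ by at most $\|\lambda^*\|VD/T$. Jensen's inequality and Lipschitz continuity give the claims. ∎

### C. Finite decision sets

The next assumption covers strongly convex objectives with arbitrary convex Lipschitz constraints, piecewise linear problems, and mixtures of the two.

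**Assumption 1.** The set $\mathcal X$ is finite. The coordinates split as $y=(y_{\rm p},y_{\rm s})$, where either block may be empty, so that

$$
\mathcal Y=\mathcal Y_{\rm p}\times\mathcal Y_{\rm s},\qquad f(y)=f_{\rm p}(y_{\rm p})+f_{\rm s}(y_{\rm s}),\qquad g(y)=g_{\rm p}(y_{\rm p})+g_{\rm s}(y_{\rm s}).
$$

The set $\mathcal Y_{\rm p}$ is a polytope, $f_{\rm p}$ and $g_{\rm p}$ are piecewise linear, and $f_{\rm s}$ is strongly convex with modulus $\sigma>0$.

Subdivide $\mathcal Y_{\rm p}$ into finitely many polytopes on which $f_{\rm p}$ and $g_{\rm p}$ are affine. A *piece* $a$ is a pair consisting of some $x\in\mathcal X$ and a vertex $y_{\rm p}$ of this subdivision. Define

$$
c_a=f_{\rm p}(y_{\rm p}),\qquad v_a=\big(g_{\rm p}(y_{\rm p}),\,x-(y_{\rm p},0)\big),\qquad h_{\rm s}(y_{\rm s})=\big(g_{\rm s}(y_{\rm s}),\,-(0,y_{\rm s})\big).
$$

Then $\|v_a-v_b\|\le2H$, and $d=d_{\rm p}+d_{\rm s}$, where

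$$
d_{\rm p}(\lambda)=\min_a\,[c_a+\lambda^\top v_a],\qquad d_{\rm s}(\lambda)=\min_{y_{\rm s}\in\mathcal Y_{\rm s}}[f_{\rm s}(y_{\rm s})+\lambda^\top h_{\rm s}(y_{\rm s})].
$$

The *slack* of piece $a$ is $\Delta_a(\lambda)=c_a+\lambda^\top v_a-d_{\rm p}(\lambda)\ge0$.

Let $y_{\rm s}(\lambda)$ be the minimizer in $d_{\rm s}(\lambda)$, and let $s(\lambda)=h_{\rm s}(y_{\rm s}(\lambda))$. For $\lambda,\mu\in\Pi$, strong convexity gives

$$
E(\lambda,\mu):=f_{\rm s}(y_{\rm s}(\lambda))+\mu^\top s(\lambda)-d_{\rm s}(\mu)\ge\tfrac\sigma2\|y_{\rm s}(\lambda)-y_{\rm s}(\mu)\|^2 .
$$

Moreover, $E(\lambda,\mu)+E(\mu,\lambda)=(\mu-\lambda)^\top[s(\lambda)-s(\mu)]$. If $h_{\rm s}$ is $M_{\rm s}$-Lipschitz, these relations yield the standard estimates (see [6])

$$
\|y_{\rm s}(\lambda)-y_{\rm s}(\mu)\|\le\frac{M_{\rm s}}\sigma\|\lambda-\mu\|,\qquad 0\le E(\lambda,\mu)\le\beta\|\lambda-\mu\|^2, \tag{3}
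$$

where $\beta=M_{\rm s}^2/\sigma$. If the block $y_{\rm s}$ is empty, take $\beta=0$.

Put $c(t)=f_{\rm p}(y_{\rm p}(t))$ and $v(t)=h(t)-s(\lambda(t))$. The pair $(c(t),v(t))$ is a convex combination of pairs $(c_a,v_a)$. Fix such a combination, and call the pieces with positive weight *used at $t$*. Since $(c(t),v(t))$ attains $d_{\rm p}(\lambda(t))$, every used piece has $\Delta_a(\lambda(t))=0$. If $\Delta(t)$ denotes the same combination of the slacks $\Delta_a(\lambda^*)$, then

$$
G(t)=\Delta(t)+E(\lambda(t),\lambda^*)+\lambda^{*\top}r(t). \tag{4}
$$

## III. GENERAL CONVERGENCE RESULT

The usual Lyapunov function is the squared distance to a multiplier. We use the squared distance to a small convex body around the multipliers. The body has the property considered in [13], and we include an explicit construction. A vector $n$ is *normal* to a convex set $\mathcal B$ at $p\in\mathcal B$ if $n^\top(p'-p)\le0$ for all $p'\in\mathcal B$.

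**Lemma 2.** *Let $\mathcal E$ be a nonempty finite set of unit vectors in $\mathbb R^m$. There is a compact convex set $\mathcal B\ni0$ such that, whenever $n$ is normal to $\mathcal B$ at $p$ and $e\in\mathcal E$,*

$$
n^\top e>0\quad\Longrightarrow\quad p^\top e\ge1 .
$$

*Proof:* Let $\mathcal F$ consist of $\mathbb R^m$ and all intersections of hyperplanes $e^\perp$ with $e\in\mathcal E$. Let $\pi_F$ be the orthogonal projection onto $F$, and let $\gamma$ be the least nonzero value of $\|\pi_Fe\|$ over $F\in\mathcal F$ and $e\in\mathcal E$. Set $\rho_k=(1+1/\gamma)^{m-k}-1$, so that $\rho_m=0$ and $\rho_{k-1}-\rho_k=(1+\rho_k)/\gamma$. Define

$$
\mathcal B=\{p:\ \|\pi_Fp\|^2\le\rho_0^2-\rho_{\dim F}^2\ \text{ for all }F\in\mathcal F\}.
$$

In particular, $\|p\|\le\rho_0$ on $\mathcal B$.

The origin strictly satisfies every constraint with $F\ne\{0\}$. Hence a normal $n$ at $p$ is a nonnegative combination of the vectors $\pi_Fp$ whose constraints are tight. If $n^\top e>0$, then $e^\top\pi_Fp>0$ for some tight $F$, say of dimension $k$. The subspace $F'=F\cap e^\perp$ has dimension $k-1$, and

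$$
\frac{(e^\top\pi_Fp)^2}{\|\pi_Fe\|^2}=\|\pi_Fp\|^2-\|\pi_{F'}p\|^2\ge\rho_{k-1}^2-\rho_k^2\ge(\rho_{k-1}-\rho_k)^2 .
$$

Thus $e^\top\pi_Fp\ge1+\rho_k$. Tightness also gives $\|p-\pi_Fp\|^2=\|p\|^2-\|\pi_Fp\|^2\le\rho_k^2$. Therefore $e^\top p\ge1$. ∎

Apply Lemma 2 in $\mathbb R^{J+I}$, with $\mathcal E$ consisting of the signed coordinate vectors and the normalized nonzero differences $v_a-v_b$. Set $\mathcal B_V=(H/V)\mathcal B$ and $R=H(1+\rho_0)$.

**Lemma 3.** *Let Assumption 1 hold, and let $\mathcal A\subseteq\Lambda^*$ be nonempty, closed, and convex. Put $\Psi(t)=\operatorname{dist}(\lambda(t),\mathcal A+\mathcal B_V)$. For each $t$ there is $\mu\in\Pi$ with $\operatorname{dist}(\mu,\mathcal A)=\Psi(t+1)$ and*

$$
\frac V2\big[\Psi(t+1)^2-\Psi(t)^2\big]\le d(\mu)-f^{\rm opt}+\frac{\beta R^2}{V^2}. \tag{5}
$$

*If $\mathcal A=\{\lambda^*\}$, there is a constant $V_0$ such that, for all $V\ge V_0$ and all $t$,*

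$$
V\big[\Psi(t+1)^2-\Psi(t)^2\big]+G(t)\le\frac{2\beta R^2}{V^2}. \tag{6}
$$

*Proof:* Write $\lambda(t+1)=\lambda^*+p+n$, where $\lambda^*\in\mathcal A$, $p\in\mathcal B_V$, and $\lambda^*+p$ is the nearest point of $\mathcal A+\mathcal B_V$. Then $n$ is normal to $\mathcal A$ at $\lambda^*$ and to $\mathcal B_V$ at $p$. Put $\mu=\lambda^*+n$, so that $\operatorname{dist}(\mu,\mathcal A)=\|n\|=\Psi(t+1)$.

We have $\lambda(t)-\mu=p-[\lambda(t+1)-\lambda(t)]$. By (2) and Lemma 2,

$$
\|\lambda(t)-\mu\|\le R/V,\qquad\text{and}\qquad n^\top e>0\ \Longrightarrow\ [\lambda(t)-\mu]^\top e\ge0\quad(e\in\mathcal E). \tag{7}
$$

The squared distance to $\mathcal A+\mathcal B_V$ is convex, with gradient $2n$ at $\lambda(t+1)$. So the left side of (5) is at most $n^\top[r(t)+v(t)+s(\lambda(t))]$. We bound the three terms in turn.

i) By Lemma 2, $p_j$ has the sign of $n_j$ whenever $n_j\neq0$. Let $j\le J$. If $n_j<0$, then $\mu_j=w_j(t+1)-p_j>0$. Otherwise $\mu_j\ge w_j^*\ge0$. Hence $\mu\in\Pi$. If $r_j(t)>0$, then $w_j^*+p_j+n_j=0$, and so

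$$
n_j\le\min\{0,\ R/V-w_j^*\}. \tag{8}
$$

ii) Let $a$ be used at $t$, and let $b$ attain $d_{\rm p}(\mu)$. If $n^\top(v_a-v_b)>0$, then (7) gives

$$
(c_a-c_b)+\mu^\top(v_a-v_b)\le(c_a-c_b)+\lambda(t)^\top(v_a-v_b)\le0 .
$$

In that case $a$ also attains $d_{\rm p}(\mu)$, and we replace $b$ by $a$. In either case,

$$
n^\top v_a\le n^\top v_b=d_{\rm p}(\mu)-(c_b+\lambda^{*\top}v_b)\le d_{\rm p}(\mu)-d_{\rm p}(\lambda^*).
$$

Also, $n^\top v_a=d_{\rm p}(\mu)-d_{\rm p}(\lambda^*)+\Delta_a(\mu)-\Delta_a(\lambda^*)$, and $\Delta_a(\mu)\le2HR/V$ by (7). Therefore

$$
n^\top v_a\le d_{\rm p}(\mu)-d_{\rm p}(\lambda^*)+\min\{0,\ 2HR/V-\Delta_a(\lambda^*)\}. \tag{9}
$$

iii) The definition of $E$, together with (3) and (7), gives

$$
\begin{aligned}
n^\top s(\lambda(t))&=d_{\rm s}(\mu)-d_{\rm s}(\lambda^*)+E(\lambda(t),\mu)-E(\lambda(t),\lambda^*)\\
&\le d_{\rm s}(\mu)-d_{\rm s}(\lambda^*)+\beta R^2/V^2-E(\lambda(t),\lambda^*).
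\end{aligned}\tag{10}
$$

Weight (8) by $r_j(t)$, average (9) over the used pieces, and add (10). This proves (5).

When $\mathcal A=\{\lambda^*\}$, choose $V_0$ so that $R/V_0\le w_j^*/2$ for every positive $w_j^*$, and $2HR/V_0\le\Delta_a(\lambda^*)/2$ for every positive slack. The minima in (8) and (9) are then at most $-w_j^*/2$ and $-\Delta_a(\lambda^*)/2$. By (4), we may subtract $G(t)/2$ from the right side of (5). Since $d(\mu)\le f^{\rm opt}$, inequality (6) follows. ∎

**Theorem 1.** *Under Assumption 1, there is $V_0$ such that, for all $V\ge V_0$ and $T\ge1$,*

$$
\max\Big\{f(\bar x(0,T))-f^{\rm opt},\ \max_j g_j(\bar x(0,T))\Big\}\le K\left(\frac VT+\frac\beta{V^2}\right).
$$

*Proof:* Fix $\lambda^*\in\Lambda^*$ and sum (6). Since $\Psi(0)\le\|\lambda^*\|$,

$$
V\Psi(T)^2+\sum_{t=0}^{T-1}G(t)\le V\|\lambda^*\|^2+\frac{2\beta R^2T}{V^2}.
$$

This bounds the average loss as required. It also gives

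$$
\|\lambda(T)\|\le2\|\lambda^*\|+R+R\sqrt{2\beta T/V^3}. \tag{11}
$$

Apply Lemma 1 with $D=\|\lambda(T)\|$, and use $\sqrt{2\beta/(VT)}\le V/T+\beta/V^2$. ∎

Taking $V=\Theta(1/\sqrt\epsilon)$ gives convergence time $O(1/\epsilon^{1.5})$. No restart, growth condition, or uniqueness is needed. For piecewise linear problems $\beta=0$, so a single fixed $V\ge V_0$ gives error $O(1/T)$ for all $T$.

## IV. TRANSIENT AND STEADY STATE PHASES

The term $V/T$ in Theorem 1 is the cost of moving from $\lambda(0)$ to the multipliers. As in [1], it can be reduced by starting the average later.

**Assumption 2.** There are $L,S>0$ such that $f^{\rm opt}-d(\lambda)\ge L\operatorname{dist}(\lambda,\Lambda^*)^2$ for every $\lambda\in\Pi$ with $\operatorname{dist}(\lambda,\Lambda^*)\le S$.

When $\Lambda^*$ is a single point, this is the locally-smooth assumption of [1]. The next assumption can be checked directly from the problem data.

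**Assumption 3.** The set $\mathcal Y_{\rm s}$ is a polytope, $g_{\rm s}$ is affine, and $f_{\rm s}$ has a Lipschitz gradient.

### A. Locally-smooth dual function

The first lemma replaces the steady-state radius $O(1/\sqrt V)$ of [1] by $O(1/V)$.

**Lemma 4.** *Under Assumptions 1 and 2, for all sufficiently large $V$ there is $T_V=O(V\log V)$ such that $\operatorname{dist}(\lambda(t),\Lambda^*)\le K/V$ for all $t\ge T_V$.*

*Proof:* Use Lemma 3 with $\mathcal A=\Lambda^*$. By concavity, a point of $\Pi$ at distance $\psi$ from $\Lambda^*$ has $f^{\rm opt}-d\ge L\psi\min\{\psi,S\}$. Thus (5) gives

$$
\Psi(t+1)^2+\frac{2L}V\Psi(t+1)\min\{\Psi(t+1),S\}\le\Psi(t)^2+\frac{2\beta R^2}{V^3}.
$$

Let $V^2\ge\beta R^2/(LS^2)$. Then $\Psi(t+1)\le\max\{S,\Psi(t)\}$, so $\Psi(t)\le U:=\max\{S,\operatorname{dist}(0,\Lambda^*)\}$ for all $t$. With $L'=LS/U$, the left side above is at least $(1+2L'/V)\Psi(t+1)^2$. Iterating gives

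$$
\Psi(t)^2\le U^2(1+2L'/V)^{-t}+\frac{\beta R^2}{L'V^2}.
$$

The first term is at most $1/V^2$ after $O(V\log V)$ slots. Finally, $\operatorname{dist}(\lambda(t),\Lambda^*)\le\Psi(t)+R/V$. ∎

### B. Linear constraints

If the multiplier is not unique, Lemma 4 still allows $\lambda(t)$ to travel along $\Lambda^*$. Under Assumption 3, we rule this out with two tools.

The first is Hoffman's bound [14], in the following form. *For each finite system of linear inequalities there are $\delta_0,\kappa>0$ such that a point violating each inequality by at most $\delta\le\delta_0$ lies within $\kappa\delta$ of a solution.* If the system has no solution, its largest violation has a positive minimum, and $\delta_0$ is taken below that minimum.

The second is a relative of Meshulam's theorem that products of projections onto finitely many affine subspaces have bounded orbits [15].

**Lemma 5.** *For each finite family of nonempty subsets of $\mathbb R^m$ there is $\kappa$ with the following property. Let $\{\lambda(t)\}$ be a sequence and $\delta>0$. Suppose that for every $t$ some member $\mathcal Q_t$ of the family satisfies*

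$$
\operatorname{dist}(\lambda(t),\mathcal Q_t)\le\delta,\qquad\|\lambda(t+1)-\lambda(t)\|\le\delta,\qquad\lambda(t+1)-\lambda(t)\perp\mathcal Q_t-\mathcal Q_t .
$$

*Then the sequence has diameter at most $\kappa\delta$.*

*Proof:* We find constants $\kappa_k$ such that $\xi=\lambda(t_2)-\lambda(t_1)$ has norm at most $\kappa_k\delta$ whenever slots $t_1,\dots,t_2-1$ use at most $k$ distinct sets. Start with $\kappa_0=0$.

Suppose that exactly $k$ sets are used, and let $\mathcal Q$ be one of them. At most $k-1$ sets are used before the first use of $\mathcal Q$, and likewise after its last use. So $\lambda(t_1)$ and $\lambda(t_2)$ are both within $(\kappa_{k-1}+2)\delta$ of $\mathcal Q$. The projection of $\xi$ onto $(\mathcal Q-\mathcal Q)^\perp$ therefore has length at most $2(\kappa_{k-1}+2)\delta$.

The vector $\xi$ lies in the sum of these $k$ subspaces. On that sum, the largest of the $k$ projection lengths is a norm. Since there are finitely many subfamilies, equivalence of norms gives a suitable $\kappa_k\ge\kappa_{k-1}$. ∎

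**Lemma 6.** *Assumptions 1 and 3 imply Assumption 2. Further, for each sufficiently large $V$ there is $\lambda^*\in\Lambda^*$ with $\|\lambda^*\|\le K$ such that, for all $t\ge T_V$,*

$$
\|\lambda(t)-\lambda^*\|\le K/V,\qquad\Delta(t)=0,\qquad\lambda^{*\top}r(t)=0. \tag{12}
$$

*Proof:* The first claim is an error bound of the type studied by Luo and Tseng [16]. Let $y^*$ be the second block of an optimal solution of (1). Write $s^*=h_{\rm s}(y^*)$ and $h_{\rm s}(y)=s^*+W(y-y^*)$, and let $\mathcal N(y)$ be the normal cone of $\mathcal Y_{\rm s}$ at $y$. Define

$$
\tilde d(\lambda)=d_{\rm p}(\lambda)+f_{\rm s}(y^*)+\lambda^\top s^*,\qquad q(\lambda)=-\nabla f_{\rm s}(y^*)-W^\top\lambda .
$$

Strong convexity, and evaluation of the Lagrangian at the optimal solution, give

$$
d(\lambda)+\tfrac\sigma2\|y_{\rm s}(\lambda)-y^*\|^2\le\tilde d(\lambda)\le f^{\rm opt}\qquad(\lambda\in\Pi). \tag{13}
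$$

Hence $y_{\rm s}(\lambda)=y^*$ on $\Lambda^*$, and $\Lambda^*$ is the solution set of the finite linear system

$$
\lambda\in\Pi,\qquad\tilde d(\lambda)\ge f^{\rm opt},\qquad q(\lambda)\in\mathcal N(y^*). \tag{14}
$$

The optimality condition for $y_{\rm s}(\lambda)$ and the Lipschitz gradient give

$$
\operatorname{dist}\big(q(\lambda),\mathcal N(y_{\rm s}(\lambda))\big)\le K\|y_{\rm s}(\lambda)-y^*\|. \tag{15}
$$

Let $\lambda\in\Pi$ be close to $\Lambda^*$. Then $\delta=f^{\rm opt}-d(\lambda)$ is small, because $d$ is $H$-Lipschitz. By (3), $y_{\rm s}(\lambda)$ is close to $y^*$, so $\mathcal N(y_{\rm s}(\lambda))\subseteq\mathcal N(y^*)$. By (13) and (15), $\lambda$ violates (14) by at most $K\sqrt\delta$. Hoffman's bound now gives Assumption 2.

For $t\ge T_V$, let $\mathcal Q_t$ be the set of $\lambda=(w,z)\in\Lambda^*$ such that

- $\Delta_a(\lambda)=0$ for every piece $a$ used at $t$;
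- $w_j=0$ whenever $r_j(t)>0$;
- $q(\lambda)\in\mathcal N(y_{\rm s}(t))$.

Only finitely many linear systems arise in this way, over all $t$ and $V$. By Lemma 4, (2), (3), and (15), the point $\lambda(t)$ violates its system by at most $K/V$. So, for large $V$, the set $\mathcal Q_t$ is nonempty and $\operatorname{dist}(\lambda(t),\mathcal Q_t)\le K/V$.

Every $\lambda\in\mathcal Q_t$ satisfies

$$
\lambda^\top r(t)=0,\qquad c(t)+f_{\rm s}(y^*)+\lambda^\top[v(t)+s^*]=f^{\rm opt},\qquad q(\lambda)^\top[y_{\rm s}(t)-y^*]=0 .
$$

The last identity holds because $q(\lambda)$ is normal at both $y_{\rm s}(t)$ and $y^*$. Since $h(t)=v(t)+s^*+W[y_{\rm s}(t)-y^*]$, the quantity $\lambda^\top[h(t)+r(t)]$ is constant on $\mathcal Q_t$. Thus Lemma 5 applies, and $\|\lambda(t)-\lambda(T_V)\|\le K/V$ for all $t\ge T_V$.

It follows that $\lambda(T_V)$ violates the combined system of all the sets $\mathcal Q_t$ by at most $K/V$. There are finitely many possible combined systems. For large $V$, Hoffman's bound gives $\lambda^*\in\bigcap_{t\ge T_V}\mathcal Q_t$ within $K/V$ of $\lambda(T_V)$. This point satisfies (12). Its norm is bounded independently of $V$, because (11), applied with a fixed multiplier, bounds $\|\lambda(T_V)\|$. ∎

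### C. Steady-state averages

**Theorem 2.** *Let Assumption 1 hold. Suppose either that Assumption 2 holds with a unique multiplier, or that Assumption 3 holds. Then, for all sufficiently large $V$, all $T_0\ge T_V=O(V\log V)$, and all $T\ge1$,*

$$
f(\bar x(T_0,T))-f^{\rm opt}\le K\left(\frac1{V^2}+\frac1T\right),\qquad g_j(\bar x(T_0,T))\le\frac KT,\quad j\in\{1,\dots,J\}.
$$

*Proof:* Under Assumption 3, Lemma 6 gives (12). With a unique multiplier, Lemma 4 gives the first part of (12). Then $\Delta_a(\lambda^*)\le K/V$ for each used piece, and $w_j^*\le K/V$ whenever $r_j(t)>0$. These numbers belong to a fixed finite set, so they vanish for large $V$. Hence (12) holds in both cases.

By (3), (4), and (12), we have $G(t)\le K/V^2$ for $t\ge T_V$, and $D\le K/V$. Lemma 1 completes the proof. ∎

With $V=\Theta(1/\sqrt\epsilon)$, the convergence time is $O(1/\epsilon)$, and the transient phase takes only $O(\epsilon^{-1/2}\log(1/\epsilon))$ slots. Any $T_0\ge T_V$ is allowed, so the staggered restarts of [1] can be used without knowing $T_V$.

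A slightly weaker bound holds under Assumptions 1 and 2 alone. Take $T_0=T_V$, and apply (5) with $\mathcal A$ consisting of the multiplier nearest to $\lambda(T_V)$. This gives $D\le K/V+K\sqrt{T/V^3}$, and hence $VD/T\le K(1/T+1/V)$. By [1, Theorem 1], both errors are at most $K/V+(M+1+\|\lambda(T_0)\|)VD/T$, and (11) bounds $\|\lambda(T_0)\|$. So $V=\Theta(1/\epsilon)$ gives convergence time $O(\epsilon^{-1}\log(1/\epsilon))$.

### D. Summary of convergence results

Table I compares these bounds with those of [1]. Its lower bounds are proved in Section V, and $\delta>0$ is arbitrary.

**Table I. Convergence times of Algorithm 1**

| Problem class | Bound in [1] | New bound | Worst-case lower bound |
|---|---|---|---|
| Assumption 1 | $O(1/\epsilon^2)$ | $O(1/\epsilon^{1.5})$ | $\Omega(1/\epsilon^{1.5-\delta})$ |
| Assumptions 1 and 2, unique multiplier | $O(1/\epsilon^{1.5})$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
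| Assumptions 1 and 3, any multipliers | $O(1/\epsilon^2)$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| Infinite $\mathcal X$, Assumption 2, unique multiplier | $O(1/\epsilon^{1.5})$ | unchanged | $\Omega(1/\epsilon^{1.5-\delta})$ |

## V. SAMPLE PROBLEMS

### A. The problems simulated in [1]

These problems have $\mathcal X=\{0,1,2,3\}^2$ and constraints $2\bar x_1+\bar x_2\ge1.5$ and $\bar x_1+2\bar x_2\ge1.5$. The objective is $1.5x_1+x_2$ or $x_1^2+x_2^2$. Two of the four experiments add the constraint $\bar x_1+\bar x_2\ge1$, which destroys uniqueness of the multiplier. With $\mathcal Y$ a box, Theorem 2 gives $O(1/\epsilon)$ in all four cases.

No decision sequence does better. For odd $T$, integrality shows that one of the first two constraints is violated by at least $1/(2T)$, or both have slack at least $1/(2T)$. In the latter case, the relations

$$
1.5x_1+x_2=\tfrac23(2x_1+x_2)+\tfrac16(x_1+2x_2),\qquad x_1^2+x_2^2\ge\tfrac12(x_1+x_2)^2
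$$

give $f(\bar x)\ge f^{\rm opt}+1/(3T)$. All four problems therefore have convergence time $\Theta(1/\epsilon)$ for the best choice of $V$. This includes the quadratic problem used in [1] to illustrate the exponent $1.5$.

### B. A problem with four decisions

The next result shows that neither the gap nor the exponent in Theorem 1 can be improved, even with restarts.

**Theorem 3.** *Let $0<\delta<1/2$, $\mathcal X=\{0,1\}\times\{-1,1\}$, $\mathcal Y=[-1,1]^2$, and*

$$
f(x)=\tfrac12\big(x_1-\tfrac14\big)^2+\frac{|x_2|^{1+\delta}}{1+\delta}-x_2,\qquad g(x)=x_2 .
$$

*This problem satisfies Assumption 1 and the Slater condition. If $\epsilon<1/(32V)^2$, then $N_V(\epsilon)=\infty$. Moreover, $N_V(\epsilon)\ge c/\epsilon^{1.5-\delta}$ for all sufficiently small $\epsilon$ and all $V\ge1$.*

*Proof:* The objective is strongly convex on $\mathcal Y$, the point $(1/2,-1/2)$ is a Slater point, and $f^{\rm opt}=0$. Suppose that $N=N_V(\epsilon)$ is finite, with starting slot $T_0\le N$.

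The variable $u=Vz_1$ obeys $u(t+1)=(1-1/V)u(t)+x_1(t)-1/4$, where $x_1=1$ if $u<0$ and $x_1=0$ if $u>0$. It stays in $[-1/4,3/4]$, and $y_1=1/4+u/V$. Cut time into cycles, each ending with a slot in which $x_1=1$. Every cycle after the first has at most four slots. Its first value of $u$ is at least $1/2$, its last is at least $-1/4$, and the others are nonnegative. Since $\bar x_1-\bar y_1\to0$,

$$
\liminf_{T\to\infty}\ \bar x_1(T_0,T)\ge\frac14+\frac1{16V}.
$$

An $\epsilon$-optimal point has $\frac12(x_1-\frac14)^2\le2\epsilon$. Therefore $V\ge1/(32\sqrt\epsilon)$, which is the first claim.

In the second coordinate, $x_2$ has sign opposite to $z_2$, so $|z_2|\le2/V$. Put $\nu=1-w$ and $q=\nu+z_2$. Then $y_2$ is $\operatorname{sgn}(q)|q|^{1/\delta}$ clipped to $[-1,1]$, and

$$
\nu(0)=1,\qquad\nu(t+1)\ge\nu(t)-[y_2(t)]_+/V .
$$

Let $\eta=(5\epsilon)^\delta$ and $N'=\max\{N,\lceil1/\epsilon\rceil\}$. For small $\epsilon$, we have $2/V\le\eta<1/4$. The average of $y_2$ over the $N'$ slots starting at $T_0$ is at most $\epsilon+4/N'\le5\epsilon$. Hence $\nu(t)\le2\eta$ for some $t<2N'$.

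Consider the last earlier slot with $\nu>4\eta$. In the next slot $\nu\ge3\eta$, and from there until $t$ it decreases by at most $(5\eta)^{1/\delta}/V$ per slot. Thus

$$
2N'\ge\frac{\eta V}{(5\eta)^{1/\delta}}\ge\frac c{\epsilon^{1.5-\delta}} .
$$

For small $\epsilon$ this forces $N'=N$, which proves the second claim. ∎

### C. A countable decision set

**Theorem 4.** *For every $\delta>0$ there is a problem with a countable compact set $\mathcal X\subset\mathbb R^9$ and a strongly convex objective that satisfies the Slater condition and Assumption 2 with a unique multiplier, and has the following property. Under a fixed tie-breaking rule,*

$$
N_V(\epsilon)\ge c/\epsilon^{1.5-\delta}\qquad\text{for all }V\ge1\text{ and }0<\epsilon\le1 .
$$

The construction makes the dual variable oscillate forever, with amplitude close to $1/\sqrt V$. We first build a three-dimensional component that does this for certain ranges of $V$.

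Fix $\theta\ge4096$, and set $a_k=4^{-k}$ and $U_k=(\theta/4)^k$. Let $\varphi$ be the even continuous convex function on $[-3/4,3/4]$ with $\varphi(0)=0$ and the following slopes, where $k\ge1$:

$$
2\ \text{ on }[2a_1,3a_1],\qquad\theta^{-k}\ \text{ on }[a_k+a_{k+1},2a_k],\qquad\tfrac12\theta^{-k}\ \text{ on }[2a_{k+1},a_k+a_{k+1}].
$$

Call $0$ and the endpoints of these intervals *breakpoints*. Since $\varphi(2a_k)=\frac98\sum_{i\ge k}(4\theta)^{-i}$,

$$
U_k\theta^{-2k}\le\varphi(2a_k)\le2U_k\theta^{-2k}. \tag{16}
$$

The component has no constraints. Its extended set is $\mathcal Y_0=[-2,2]^3$, and its decision set and objective are

$$
\mathcal X_0=\{(\varphi(b),b,\pm1):|b|\text{ is a breakpoint}\},\qquad F(x)=\tfrac14\|x\|^2+|x_2|+|x_1-x_3| .
$$

The optimal value is $0$. Ties are broken in favor of the largest $|b|$. Write $u(t)=Vz(t)$.

**Lemma 7.** *Suppose that $4\theta^{2\ell}\le V\le\theta^{2\ell+1}/4$ for an integer $\ell\ge1$. Then, in every slot, $0\le u_1\le U_\ell+2$, $|u_3|\le2$, and $y_1=y_3=(u_1+u_3)/V$. Further:*

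1. *For $1\le k\le\ell$, the values of $u_1$ in two slots of $[\theta^{2k}/12,\,3\theta^{2k}]$ differ by at least $U_k/4$.*
2. *For $t\ge V$, we have $u_1(t)\ge U_\ell/2-2$, and the values of $u_1$ in two slots of $[t,t+7V]$ differ by at least $U_\ell/4$.*

*Proof:* Suppose that $0\le u_1\le U_\ell+2$, $|u_2|\le1$, and $|u_3|\le2$. The trajectory described below preserves these bounds. They imply $\|z\|_\infty\le1/8$, so the optimality condition for $y$ gives $y=(z_1+z_3,\,0,\,z_1+z_3)$. Since $x_3$ has sign opposite to $u_3$ and $|y_3|\le1$, the bound $|u_3|\le2$ persists. The other updates are

$$
u_1\leftarrow u_1+\varphi(b)-\frac{u_1+u_3}V,\qquad u_2\leftarrow u_2+b .
$$

In particular, $u_1$ changes by at most $1$ per slot.

When $u_1>0$, the chosen $b$ has sign opposite to $u_2$, and $|b|$ is the largest breakpoint whose left slope is at most $|u_2|/u_1$. Slot $0$ uses $|b|=3/4$ by the tie rule, and slot $1$ uses $|b|=1/2$. These two slots leave $|u_2(2)|=a_1$ and $1/2<u_1(2)<1$.

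Say that the state is at *level $k$* when $|u_2|=a_k$. At level $k$, comparison with the slopes gives three rules.

- (A) If $U_{k-1}/2<u_1\le U_k$, then $|b|=2a_k$, and the level stays at $k$.
- (B) If $U_k<u_1\le2U_k$, then $|b|=a_k+a_{k+1}$, and the level becomes $k+1$.
- (C) If $k\ge2$ and $U_{k-1}/4<u_1\le U_{k-1}/2$, then $|b|=a_{k-1}+a_k$, and the level becomes $k-1$.

Under (A) at a level $k\le\ell$, we have $|u_1+u_3|/V\le\frac12U_k\theta^{-2k}$. By (16), the increment of $u_1$ lies between $\frac12U_k\theta^{-2k}$ and $3U_k\theta^{-2k}$. So, within $2\theta^{2k}+2$ slots, rule (B) moves the state to level $k+1$ with $U_k-1<u_1\le U_k+2$, and (A) applies there.

Level $k$ is first entered with $u_1\le U_{k-1}+2\le U_k/4$. Hence the first slot with $u_1\ge U_k/2$ is no earlier than $\theta^{2k}/12$. The first slot with $u_1>U_k$ is no later than $2+\sum_{i=1}^k(2\theta^{2i}+2)\le3\theta^{2k}$. These two slots prove claim 1.

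Under (A) at level $\ell+1$, the increment of $u_1$ is at most

$$
\varphi(2a_{\ell+1})-\frac{U_\ell}{4V}\le\frac{U_\ell}{2\theta^{2\ell+1}}-\frac{U_\ell}{4V}\le-\frac{U_\ell}{8V}.
$$

So $u_1$ falls into $(U_\ell/2-1,U_\ell/2]$ within $5V$ slots. Rule (C) then returns the state to level $\ell$, where (A) applies and $u_1$ rises again. This cycle first begins before slot $V$ and repeats forever. Each cycle lasts at most $6V$ slots, and it includes a value above $U_\ell$ and a value at most $U_\ell/2$. Throughout, $U_\ell/2-2\le u_1\le U_\ell+2$. This proves claim 2. ∎

*Proof of Theorem 4:* First consider one component, with $V$ as in Lemma 7. Let $T_0\le N$, and suppose that $F(\bar x(T_0,T))\le\epsilon$ for all $T\ge N$. Since $y_1=y_3$ and $|u_3|\le2$,

$$
\epsilon\ge|\bar x_1-\bar x_3|\ge\frac{|u_1(T_0+T)-u_1(T_0)|-4}T .
$$

Consequently, any slots $t',t''\in[2N,\tau]$ satisfy

$$
|u_1(t')-u_1(t'')|\le2\epsilon\tau+8. \tag{17}
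$$

Put $\alpha=\frac12-\frac{\log2}{\log\theta}$, so that $U_k=\theta^{2k\alpha}\ge1024$ for $k\ge1$. Let $k$ be the least integer with $\theta^{2k}\ge24N$. There are two cases.

i) If $k\le\ell$, claim 1 and (17) give $6\epsilon\theta^{2k}\ge U_k/8$. Since $\theta^{2k}\le24\theta^2N$, it follows that $N\ge c\,\epsilon^{-1/(1-\alpha)}$.

ii) If $k>\ell$, then $V\le6\theta N$. Claim 2 with $t=2N+\lceil V\rceil$, together with (17), gives $\epsilon N\ge cU_\ell\ge cV^\alpha$. Claim 2 also gives $\liminf_T\bar x_1=\liminf_T\bar y_1\ge U_\ell/(4V)$. Since $F(x)\ge x_1^2/4$, we obtain $\epsilon\ge cV^{2\alpha-2}$. Eliminating $V$ gives

$$
N\ge c\,\epsilon^{-1-\alpha/(2-2\alpha)} .
$$

As $\theta\to\infty$, the exponents in the two cases tend to $2$ and $1.5$. Choose $\theta$ so that both are at least $1.5-\delta$.

To cover every $V$, take three components:

$$
\mathcal X=\mathcal X_0^3,\qquad\mathcal Y=\mathcal Y_0^3,\qquad f(x)=\sum_{i=0}^2\omega_iF(x^{(i)}),\qquad\omega_i=4\theta^{2+2i/3}.
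$$

Add the inactive constraint $g\equiv-1$. The objective is strongly convex, and the origin is a Slater point. Component $i$ makes the decisions of the single component run with parameter $\omega_iV$. For every $V\ge1$ there are $i$ and $\ell\ge1$ with

$$
4\theta^{2\ell}\le\omega_iV<4\theta^{2\ell+2/3}\le\theta^{2\ell+1}/4 .
$$

Since $f(x)\ge F(x^{(i)})$, the lower bound holds for every $V\ge1$.

It remains to check Assumption 2. Let $d_0$ be the dual function of one component, let $\|z\|\le1$, and put $\zeta=-d_0(z)$. Testing $b=0$ and $|b|=3/4$ shows that the minimum over $x$ is at most $\min\{-|z_3|,\ |z_1|-\frac34|z_2|\}$. Testing $y=(z_1+z_3,0,z_1+z_3)$ shows that the minimum over $y$ is at most $-\frac12(z_1+z_3)^2$. Hence

$$
|z_3|\le\zeta,\qquad|z_1|\le\zeta+\sqrt{2\zeta},\qquad|z_2|\le\tfrac43(\zeta+|z_1|).
$$

These bounds and $\|z\|\le1$ give $\|z\|^2\le K\zeta$. The full dual function is $-w+\sum_i\omega_id_0(z^{(i)}/\omega_i)$, so it decreases at least quadratically near $\lambda=0$. By concavity, $0$ is the unique multiplier. ∎

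The run in Lemma 7 visits only finitely many decisions. Restrict $\mathcal X_0$ to those decisions and the points with $b\in\{0,\pm3/4\}$. This preserves both the run and the growth estimate. The constants in Theorems 1 and 2 must therefore depend on the geometry of $\mathcal X$, and cannot be bounded through the dimension and $H,M,\sigma,L,S$ alone.

## VI. CONCLUSION

For strongly convex time-average problems, a finite decision set reduces the optimality gap of the dual subgradient algorithm from $O(1/V)$ to $O(1/V^2)$. The convergence times $O(1/\epsilon^2)$ and $O(1/\epsilon^{1.5})$ become $O(1/\epsilon^{1.5})$ and $O(1/\epsilon)$, and both new exponents are sharp. With linear constraints and a smooth objective, uniqueness of the multiplier is unnecessary. A countable decision set already restores the exponent $1.5$ in the locally-smooth case. We have not determined whether the logarithmic factor in Section IV-C is needed when the multiplier is not unique and Assumption 3 fails.
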